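\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath}
\usepackage{amssymb}

\def\R{{\mathbb R}}
\def\PP{{\mathbb P}}
\def\EE{{\mathbb E}}
\def\argmin{{\rm argmin}}
\def\eps{\varepsilon}

\begin{document}

\title{Sharp Dimension-free Rate of Projected Subgradient Method with Coordinate-wise Non-increasing Step-sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{On Coordinate-wise Step-sizes of Subgradient Method}
\institute{}
\maketitle

\begin{abstract}
We show that the dimension-free $1/\sqrt t$ ergodic rate of the projected subgradient method, for Lipschitz convex functions on compact convex sets, does not extend to coordinate-wise step-sizes. If each coordinate has its own non-increasing step-size, lying between $1/\kappa$ times the classical step-size $R/(L\sqrt s)$ and that step-size itself, where $\kappa>1$, then the worst-case error over all dimensions has exact order $t^{-\gamma/(2-2\gamma)}$ with $\gamma=\frac1\pi\arcsin\kappa^{-1/2}$. The best non-increasing replacement for $R/(L\sqrt s)$ that is bounded by $R/L$ gives exact order $t^{-\gamma}$. The upper bounds also hold for matrix step-sizes, and the lower bounds hold for every convex combination of the iterates.
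\end{abstract}

\section{Introduction}
We study the problem of finding
\begin{equation*}
x^*\in\argmin_{x\in\mathcal X}f(x).
\end{equation*}
Here $\mathcal X\subset\R^n$ is compact and convex, all its points are within Euclidean distance $R$ of $x^*$, and $f:\R^n\to\R$ is a convex function whose subgradients on $\mathcal X$ have norm at most $L$.

Given $x_1\in\mathcal X$ and symmetric positive definite step-size matrices $D_s$, the projected subgradient method (PSG) computes
\begin{equation*}
\left\{\begin{aligned}
y_{s+1}&=x_s-D_sg_s,\quad g_s\in\partial f(x_s),\\
x_{s+1}&=\argmin_{x\in\mathcal X}\,\langle D_s^{-1}(x-y_{s+1}),x-y_{s+1}\rangle .
\end{aligned}\right.
\end{equation*}
The classical method has $D_s=\eta_sI$, see \cite{Bubeck,Nesterov}. For the choice
\begin{equation}
\eta_s=\frac{R}{L\sqrt s},\label{size}
\end{equation}
Zhu, Zhang and Xia \cite{ZZX} proved that
\begin{equation}
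f\left(\frac1t\sum_{s=1}^tx_s\right)-f(x^*)\le\frac{3RL}{2\sqrt t}\label{rate}
\end{equation}
in every dimension. They obtained the same order for the weights $\eta_s^{-k}$ with $k>-1$, and later found the sharp constant for the best multiple of \eqref{size} and the best weights \cite{ZZX2}. The analysis in \cite{ZZX} requires only that the step-sizes be positive and non-increasing, and its last remark points to other schemes with time-varying step-sizes.

The smallest change of scheme is to let the coordinates reduce their step-sizes at different moments. We therefore fix $\kappa>1$ and a reference sequence $\{\eta_s\}$, and assume that
\begin{equation}
D_1\succeq D_2\succeq\cdots,\qquad \frac{\eta_s}{\kappa}I\preceq D_s\preceq\eta_sI.\label{ass}
\end{equation}
Non-increasing step-size matrices are standard in adaptive methods \cite{DHS,MS,RKK}. Under \eqref{size} and \eqref{ass}, the telescoping argument used there produces the trace of $D_t^{-1}$, and replaces the right-hand side of \eqref{rate} by
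\begin{equation}
\left(\frac{\kappa n}{2}+1\right)\frac{RL}{\sqrt t}.\label{trace}
\end{equation}
This is vacuous for $n\ge2\sqrt t$. The variable metric analyses in \cite{BBR,CV} assume that the relative changes of the metric are summable, which \eqref{ass} does not imply. Dimension-dependent lower bounds for AdaGrad are known in online learning \cite{HKLM}, where the objective changes at every step. To our knowledge, it was not known whether \eqref{ass} gives any dimension-free rate for a fixed objective.

This note shows that it does, but that the exponent is smaller than $1/2$ for every $\kappa>1$. Define
\begin{equation*}
\gamma=\gamma(\kappa)=\frac1\pi\arcsin\frac1{\sqrt\kappa}\in\left(0,\frac12\right).
\end{equation*}

\begin{theorem}\label{main}
Let $\kappa>1$. Let $E_t$ be the supremum of $f(\frac1t\sum_{s=1}^tx_s)-f(x^*)$ over all dimensions, all problems with constants $R$ and $L$, and all runs of PSG satisfying \eqref{ass}. There are $c,C>0$, depending only on $\kappa$, such that the following hold for all $t\ge1$.
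\begin{itemize}
\item[(i)] For the reference sequence \eqref{size},
\begin{equation*}
c\,RL\,t^{-\frac{\gamma}{2-2\gamma}}\le E_t\le C\,RL\,t^{-\frac{\gamma}{2-2\gamma}}.
\end{equation*}
\item[(ii)] Every positive non-increasing reference sequence with $\eta_1\le R/L$ has $E_t\ge c\,RL\,t^{-\gamma}$. The sequence $\eta_s=(R/L)\,2^{-(1-\gamma)\lfloor\log_2s\rfloor}$ has $E_t\le C\,RL\,t^{-\gamma}$.
\end{itemize}
Both parts remain true if $D_s$ is required to be diagonal, and if the average is replaced by the last iterate $x_t$.
\end{theorem}

For example, halving each coordinate's step-size once, at its own moment, can turn the rate \eqref{rate} into $t^{-1/6}$. For $\kappa=1.1$ the exponent in (i) is already about $0.337$. In Section 2 we prove a general upper bound and a general lower bound, and then deduce Theorem \ref{main}.

\section{Analysis}
After translating and rescaling, which multiplies the step-sizes by $L/R$, we may assume that
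\begin{equation*}
R=L=1,\qquad x^*=0,\qquad f(x^*)=0.
\end{equation*}
Write $F_s=f(x_s)\in[0,1]$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\kappa$ and may change from line to line.

For the upper bound we compare each iterate with earlier ones, as in \cite{SZ,ZG}. The weights of the comparison come from the expansion $(1-z)^{-2\gamma}=\sum_{j\ge0}a_jz^j$. We have $a_0=1$ and $(j+1)a_{j+1}=(j+2\gamma)a_j$, so the $a_j$ are positive and decreasing. The partial sums $A_N=\sum_{j<N}a_j$ satisfy
\begin{equation}
Na_N=2\gamma A_N,\qquad A_N\ge N^{2\gamma}.\label{coef}
\end{equation}
The identity follows by summing the recursion. It gives $A_{N+1}/A_N=1+2\gamma/N\ge(1+1/N)^{2\gamma}$, and hence the inequality.

The next lemma is the source of the arcsine. Its Fourier argument is the one behind the Helson--Szeg\H o bound on the angle between past and future \cite{HS}.

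\begin{lemma}\label{positive}
If $I\preceq M_1\preceq\cdots\preceq M_N\preceq\kappa I$, then for all $d_1,\dots,d_N\in\R^n$,
\begin{equation*}
\sum_{1\le i\le s\le N}a_{s-i}\langle M_sd_s,d_i\rangle\ge0.
\end{equation*}
\end{lemma}
\begin{proof}
Put $M_0=I$, $M_{N+1}=\kappa I$ and $P_j=(M_j-M_{j-1})/(\kappa-1)\succeq0$. Then
\begin{equation*}
M_s=\kappa\sum_{j=1}^{s}P_j+\sum_{j=s+1}^{N+1}P_j .
\end{equation*}
By passing to the coordinates of the vectors $P_j^{1/2}d_s$, it suffices to treat the case $n=1$ with $M_s=1$ for $s<j$ and $M_s=\kappa$ for $s\ge j$.

Fix $\rho\in(0,1)$ and let $K(z)=(1-\rho z)^{-2\gamma}$. For real sequences $u,v$ define
\begin{equation*}
B(u,v)=\sum_{i\le s}\rho^{s-i}a_{s-i}u_sv_i=\int K\,\overline{\hat u}\,\hat v ,
\end{equation*}
where $\hat u(z)=\sum_su_sz^s$ and the integral is the mean over $|z|=1$. On this circle $|\arg K|\le\theta:=\pi\gamma$, that is, $|{\rm Im}\,K|\le\tan\theta\;{\rm Re}\,K$. Since $\sin\theta=\kappa^{-1/2}$,
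\begin{equation}
|K-\cos(2\theta)\overline K|=2\,\big|\sin^2\theta\;{\rm Re}\,K+{\rm i}\cos^2\theta\;{\rm Im}\,K\big|\le\frac{2}{\sqrt\kappa}\,{\rm Re}\,K.\label{sector}
\end{equation}
Split $d=u+v$, with $u$ supported on $s<j$ and $v$ on $s\ge j$. Then $B(u,v)=0$, and conjugating gives $\int\overline K\,\overline{\hat v}\,\hat u=0$. Hence $B(v,u)=\int(K-\cos(2\theta)\overline K)\,\overline{\hat v}\,\hat u$, and \eqref{sector} yields
\begin{align*}
\sum_{i\le s}\rho^{s-i}a_{s-i}M_sd_sd_i&=B(u,u)+\kappa B(v,v)+\kappa B(v,u)\\
&\ge\int{\rm Re}\,K\cdot\big(|\hat u|-\sqrt\kappa\,|\hat v|\big)^2\ge0 .
\end{align*}
Let $\rho\to1$. \qed
\end{proof}

\begin{theorem}\label{upper}
Let $\kappa>1$, $N\ge1$ and $\eta I\succeq D_r\succeq\cdots\succeq D_{r+N-1}\succeq(\eta/\kappa)I$. Then, with $C_\gamma=6/(1-2^{2\gamma-1})$, PSG satisfies
\begin{equation}
F_{r+N}\le\min\left\{F_r,\ (1-\gamma)F_r+\frac1{\eta N}\right\}+C_\gamma\,\eta N^{1-2\gamma}.\label{window}
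\end{equation}
\end{theorem}
\begin{proof}
We may take $r=1$. For $1\le s\le N$ put $M_s=\eta D_s^{-1}$ and $d_s=x_{s+1}-x_s$. The optimality condition of the projection reads
\begin{equation*}
\langle M_sd_s,x_{s+1}-x\rangle\le\eta\langle g_s,x-x_{s+1}\rangle\qquad(x\in\mathcal X).
\end{equation*}
Taking $x=x_s$ gives $\Vert d_s\Vert\le\eta$, and so $F_{s+1}\le F_s+\eta$. The subgradient inequality now gives
\begin{equation}
\langle M_sd_s,x_{s+1}-x\rangle+\eta\,(F_{s+1}-f(x))\le2\eta^2\qquad(x\in\mathcal X).\label{step}
\end{equation}

Fix $\nu\in\{0,1\}$. We extend the run backwards by defining
\begin{equation*}
x_{1-j}=\left(1-\frac{\nu j}N\right)x_1,\quad F_{1-j}=\left(1-\frac{\nu j}N\right)F_1,\quad M_{1-j}=I\qquad(1\le j\le N).
\end{equation*}
By convexity, $x_{1-j}\in\mathcal X$ and $f(x_{1-j})\le F_{1-j}$. Put $d_i=x_{i+1}-x_i$ and $\Delta_i=F_{i+1}-F_i$ for $1-N\le i\le N$. For $1\le s\le N$ and $1-N\le l\le s$, inequality \eqref{step} with $x=x_l$ implies
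\begin{equation*}
\sum_{i=l}^s\big(\langle M_sd_s,d_i\rangle+\eta\Delta_i\big)\le2\eta^2 .
\end{equation*}
Average these inequalities over $l$, with weight $a_{s+N-1}$ for $l=1-N$ and weight $a_{s-l}-a_{s-l+1}$ otherwise. The weights are positive and sum to one, so
\begin{equation}
\sum_{i=1-N}^sa_{s-i}\big(\langle M_sd_s,d_i\rangle+\eta\Delta_i\big)\le2\eta^2\qquad(1\le s\le N).\label{avg}
\end{equation}
For each of the $N$ indices $s\le0$ we have $\sum_{i\le s}a_{s-i}\langle M_sd_s,d_i\rangle\le\nu A_N/N^2$, because $d_i=\nu x_1/N$ for $i\le0$. Add these inequalities to those in \eqref{avg}, and apply Lemma \ref{positive} to the indices $1-N,\dots,N$. We obtain
\begin{equation*}
\sum_{s=1}^N\sum_{i=1-N}^sa_{s-i}\Delta_i\le2\eta N+\frac{\nu A_N}{\eta N}.
\end{equation*}
The terms with $i\ge1$ sum to $\sum_{j<N}a_j(F_{N+1-j}-F_1)$. By \eqref{coef}, the $N^2$ terms with $i\le0$ sum to at least $\nu Na_{2N}F_1=\nu\gamma A_{2N}F_1\ge\nu\gamma A_NF_1$. Dividing by $A_N$ gives
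\begin{equation}
\sum_{j=0}^{N-1}\frac{a_j}{A_N}F_{N+1-j}\le(1-\nu\gamma)F_1+\frac{\nu}{\eta N}+2\eta N^{1-2\gamma}.\label{mean}
\end{equation}

It remains to pass to the last iterate. Let $\mu(l)=\min_{0\le j\le l}F_{N+1-j}$. We claim that
\begin{equation}
\mu(\lfloor l/2\rfloor)\le\mu(l)+4\eta\,l^{1-2\gamma}\qquad(1\le l\le N).\label{halve}
\end{equation}
Let the minimum $\mu(l)$ be attained at $j=l'$. The claim is clear if $l'\le\lfloor l/2\rfloor$. Otherwise, \eqref{mean} with $\nu=0$, applied to the last $l'$ steps, gives
\begin{equation*}
\sum_{j<l'}\frac{a_j}{A_{l'}}\big(F_{N+1-j}-\mu(l)\big)\le2\eta\,l^{1-2\gamma}.
\end{equation*}
All terms are nonnegative. Since $a_j$ decreases, the indices $j\le\lfloor l/2\rfloor$ carry at least half of the weight. This proves \eqref{halve}. Summing it over $l=N,\lfloor N/2\rfloor,\dots,1$, we get
\begin{equation*}
F_{N+1}=\mu(0)\le\mu(N)+\frac{4\eta N^{1-2\gamma}}{1-2^{2\gamma-1}} .
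\end{equation*}
Finally, $\mu(N)$ is at most $F_1$, and at most the right-hand side of \eqref{mean} with $\nu=1$. \qed
\end{proof}

We turn to the lower bound. At first the coordinates will be indexed by the real line. The iterates will be built from translates of a function with a cusp, and a coordinate's step-size will be divided by $\kappa$ once the cusp has passed it. The cusp is of the type used to represent fractional Brownian motion \cite{MVN}. For functions on $\R$ and $\tau,u\in\R$, write
\begin{equation*}
\phi_\tau=\phi(\cdot-\tau),\qquad\langle v,w\rangle_\tau=\kappa\int_{-\infty}^\tau vw+\int_\tau^\infty vw,\qquad\bar u=\min\{|u|,1\}.
\end{equation*}

\begin{lemma}\label{wave}
Let $0<\delta\le1/2-\gamma$. There are $\phi\in L^2(\R)$ and constants $c,C>0$ and $c'\ge0$, depending only on $\kappa$ and $\delta$, such that for $0<\eps\le1$ and $|u|\ge\eps$,
\begin{align}
\Vert\phi_\eps-\phi\Vert_{L^2}&\le C\eps^{1/2+\delta},\label{w1}\\
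\langle\phi-\phi_\eps,\phi\rangle_0&\ge c\,\eps,\label{w2}\\
\langle\phi_\eps-\phi,\phi_u-\phi\rangle_0&\ge c'\eps\,\bar u^{2\delta}-C\eps^{1+\delta}\bar u^{\delta}.\label{w3}
\end{align}
If $\delta<1/2-\gamma$, then $c'>0$.
\end{lemma}
\begin{proof}
Let $p=\kappa^{-1/2}=\sin\pi\gamma$. Then $p\le\cos\pi\delta$, with strict inequality if $\delta<1/2-\gamma$. Let $X$ and $Z$ have the densities $y^{\delta-1}e^{-y}/\Gamma(\delta)$ and $\lambda e^{-\lambda y}$ on $(0,\infty)$, where $\lambda>0$ is chosen below. Let the law of $Y$ be the mixture of the laws of $X$ and $Z$ with weights $p$ and $1-p$. Primes denote copies, and all variables are independent. Define
\begin{equation*}
\phi(y)=\PP(X>y),\qquad\phi(-y)=\PP(Y>y)\qquad(y\ge0).
\end{equation*}
This function is absolutely continuous, takes values in $(0,1]$ and decays exponentially. The function $\psi=-d\phi/dy$ is integrable and satisfies $|\psi(y)|\le C|y|^{\delta-1}$.

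\emph{Step 1: proof of \eqref{w1} and \eqref{w2}.}
Since $\phi_u-\phi=\int_0^u\psi_v\,dv$, we have
\begin{equation}
\Vert\phi_u-\phi\Vert_\infty\le C\bar u^\delta .\label{sup}
\end{equation}
Also $|\phi_\eps(y)-\phi(y)|\le C\eps^\delta q(y/\eps)$, where $q(y)=\int_0^1|y-v|^{\delta-1}dv$. As $0<\delta<1/2$, we have $q\in L^2(\R)$, and \eqref{w1} follows. Inequality \eqref{w2} follows from
\begin{equation*}
2\langle\phi-\phi_\eps,\phi\rangle_0\ge\langle\phi,\phi\rangle_0-\langle\phi_\eps,\phi_\eps\rangle_0=(\kappa-1)\int_{-\eps}^0\phi^2\ge(\kappa-1)\phi(-1)^2\eps .
\end{equation*}

\emph{Step 2: an infinitesimal form of \eqref{w3}.}
Put $G(u)=\langle\psi,\phi_u-\phi\rangle_0$. We show that, for a suitable $\lambda$ and with $c'$ as in the statement,
\begin{equation}
G(u)\ge c'\bar u^{2\delta}\qquad(u\in\R).\label{G}
\end{equation}
For bounded $w$ we have $\langle\psi,w\rangle_0=\EE w(X)-\kappa\,\EE w(-Y)$. Let $u>0$ and put
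\begin{equation*}
\alpha_X=\PP(|X-X'|\le u),\quad\alpha_Y=\PP(|Y-Y'|\le u),\quad S=\PP(X+Y\le u).
\end{equation*}
Then $\EE\phi(X)=1/2$, and
\begin{align*}
\EE\phi(X+u)&=\PP(X'>X+u)=\tfrac12(1-\alpha_X),\\
\EE\phi(X-u)&=\PP(X\ge u,\ X'>X-u)+\PP(X<u,\ Y>u-X)\\
&=\PP(X'>X-u)-S=\tfrac12(1+\alpha_X)-S.
\end{align*}
The same formulas, with $\alpha_Y$ in place of $\alpha_X$, give $\EE\phi(-Y)$, $\EE\phi(-Y-u)$ and $\EE\phi(-Y+u)$. Therefore
\begin{equation}
G(u)=\tfrac12\alpha_X+\tfrac\kappa2\alpha_Y-S,\qquad G(-u)=\kappa S-\tfrac12\alpha_X-\tfrac\kappa2\alpha_Y.\label{Gform}
\end{equation}
We have $\alpha_X\ge\PP(X\le u)^2$, $\alpha_Y\ge\PP(Y\le u)^2$ and $S\le\PP(X\le u)\PP(Y\le u)$. Hence
\begin{equation}
G(u)\ge\tfrac{\kappa-1}2\,\PP(Y\le u)^2\ge c\,\bar u^{2\delta},\qquad G(-u)\le\kappa S\le Cu^{2\delta}.\label{Geasy}
\end{equation}

To bound $G(-u)$ from below, let $\beta=\PP(X+X'\le u)$, so that $d\beta/du=u^{2\delta-1}e^{-u}/\Gamma(2\delta)$. The density of $|X-X'|$ is
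\begin{equation*}
\frac{d\alpha_X}{du}=\frac{2u^{2\delta-1}e^{-u}}{\Gamma(\delta)^2}\int_0^\infty\big(y(1+y)\big)^{\delta-1}e^{-2uy}\,dy .
\end{equation*}
At $u=0$ the integral equals $J=\Gamma(\delta)\Gamma(1-2\delta)/\Gamma(1-\delta)$. Euler's reflection formula gives $2\Gamma(2\delta)J/\Gamma(\delta)^2=1/\cos\pi\delta$. Thus
\begin{equation*}
\frac d{du}\big(\beta-\alpha_X\cos\pi\delta\big)=\frac{d\beta}{du}\cdot\frac1J\int_0^\infty\big(y(1+y)\big)^{\delta-1}(1-e^{-2uy})\,dy\ge0.
\end{equation*}
For $u\le1$, the range $y\ge1/u$ contributes at least a constant times $u^{1-2\delta}$ to the last integral, so the derivative is bounded away from zero. Hence there is $c_1>0$, depending only on $\delta$, such that
\begin{equation}
\beta-p\,\alpha_X\ge\beta-\alpha_X\cos\pi\delta\ge c_1\bar u.\label{gammaineq}
\end{equation}
Let $\zeta=\PP(Z\le u)=\PP(|Z-Z'|\le u)$. Expanding the mixture in \eqref{Gform} gives
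\begin{gather*}
\tfrac2\kappa\,G(-u)=2p(\beta-p\,\alpha_X)+(1-p)W,\\
W=2\,\PP(X+Z\le u)-2p\,\PP(|X-Z|\le u)-(1-p)\zeta.
\end{gather*}
Given $X$, the first event in $W$ is $Z\le u-\min\{X,u\}$, and the second confines $Z$ to an interval of length $u+\min\{X,u\}$. The density of $Z$ is decreasing and at most $\lambda$, and $\EE\min\{X,u\}\le\bar u$. So the first probability is at least $\zeta-\lambda\bar u$, and the second is at most $\zeta+\lambda\bar u$. It follows that $W\ge-4\lambda\bar u$. Choose $\lambda=pc_1/4$. By \eqref{gammaineq},
\begin{equation*}
\tfrac2\kappa\,G(-u)\ge p(\beta-p\,\alpha_X)\ge p\left(1-\frac p{\cos\pi\delta}\right)\beta .
\end{equation*}
Since $\beta\ge c\,\bar u^{2\delta}$, this and \eqref{Geasy} prove \eqref{G}.

\emph{Step 3: proof of \eqref{w3}.}
For $0<v\le\eps$, comparing $\langle\cdot,\cdot\rangle_0$ with $\langle\cdot,\cdot\rangle_v$ gives
\begin{equation*}
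\langle\psi_v,\phi_u-\phi\rangle_0=G(u-v)-G(-v)-(\kappa-1)\int_0^v\psi_v\cdot(\phi_u-\phi).
\end{equation*}
Here $\int_0^v|\psi_v|=\PP(Y\le v)\le C\eps^\delta$. By \eqref{sup}, \eqref{Geasy} and $\eps\le\bar u$, the right-hand side is at least $G(u-v)-C\eps^\delta\bar u^\delta$. Integrate over $v\in(0,\eps)$ and use \eqref{G}, noting that $|u-v|\ge|u|/2$ for $v\le\eps/2$. This gives \eqref{w3}, after dividing $c'$ by $4$. \qed
\end{proof}

We now realize these translates as a run of PSG. As usual in worst-case constructions \cite{HLR,THG}, the objective is a maximum of affine functions fitted to the run.

\begin{theorem}\label{lower}
Let $\kappa>1$, $t\ge1$ and $1\ge\eta_1\ge\cdots\ge\eta_t>0$. There are a problem on the unit ball of $\R^n$ with $n\le t^2$, a starting point, and diagonal matrices $D_s$ satisfying \eqref{ass}, such that
\begin{equation}
f(x)-f(x^*)\ge c\max\left\{\eta_t^{\frac{\gamma}{1-\gamma}},\ t^{-\gamma}\right\}\quad\text{for all }x\in{\rm conv}\{x_1,\dots,x_t\}.\label{low}
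\end{equation}
Each coordinate uses the step-size $\eta_s$ before some iteration and $\eta_s/\kappa$ from then on. The projection is never active, and $f$ is differentiable at $x_1,\dots,x_t$.
\end{theorem}
\begin{proof}
Let $\omega=\max\{\eta_t^{1/(1-\gamma)},1/t\}\le1$, so that the maximum in \eqref{low} is $\omega^\gamma$. Let $m$ be the first index $s<t$ with $\eta_s<\omega^{1-\gamma}$, and let $m=t$ if there is none. If $m<t$, then $\omega=1/t$. In both cases,
\begin{equation}
\omega^\gamma\sum_{s=m}^{t-1}\eta_s\le1.\label{tail}
\end{equation}
Put $\eps_s=\omega^\gamma\eta_s$ and $\tau_s=\sum_{i<s}\eps_i$. For $s<m$, the numbers $\eps_s$ are non-increasing and lie in $[\omega,1]$.

\emph{Step 1: the first $m$ iterates.}
Let $\delta=1/2-\gamma$ and $\delta'=\delta/(2-2\delta)<\delta$. Let $\phi$ and $\chi$ be the functions given by Lemma \ref{wave} for $\delta$ and $\delta'$, respectively. In the Hilbert space $\mathcal H=\R\oplus L^2(\R)\oplus L^2(\R)\oplus\R^m$ define
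\begin{equation*}
z_s=\big(1,\ \phi_{\tau_s},\ \omega^{\delta-\delta'}\chi_{\tau_s},\ \sigma_se_s\big)\qquad(1\le s\le m).
\end{equation*}
Here $e_s$ is the $s$th unit vector, $\sigma_s=\Lambda\eta_s$ for $s<m$, and $\sigma_m=0$. The last two components serve to absorb the negative term in \eqref{w3}. For $s<m$, let $M_s$ multiply both $L^2$ components by $\kappa$ on $(-\infty,\tau_s)$ and leave everything else unchanged. For $s\ge m$, let $M_s=\kappa I$. Then $D_s=\eta_sM_s^{-1}$ satisfies \eqref{ass}.

We claim that, for a large enough constant $\Lambda$ depending only on $\kappa$,
\begin{equation}
\langle M_s(z_{s+1}-z_s),z_r-z_s\rangle>0\qquad(s<m,\ r\le m,\ r\ne s).\label{convexpos}
\end{equation}
Let $u=\tau_r-\tau_s$. Then $|u|\ge\eps_s$, so $\xi=\eps_s/\omega$ and $v=\bar u/\omega$ are both at least $1$. The last component contributes at least $\sigma_s^2=\Lambda^2\eps_s^2\omega^{2\delta-1}$. By \eqref{w3} and translation, the left-hand side of \eqref{convexpos}, divided by $\eps_s\omega^{2\delta}$, is at least
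\begin{equation*}
-C(\xi v)^\delta+c'v^{2\delta'}-C(\xi v)^{\delta'}+\Lambda^2\xi,
\end{equation*}
with $c'>0$. Since $2\delta'(1-\delta)=\delta$, the weighted AM--GM inequality gives
\begin{equation*}
c'v^{2\delta'}+\Lambda^2\xi\ge\big(c'v^{2\delta'}\big)^{1-\delta}(\Lambda^2\xi)^\delta=(c')^{1-\delta}\Lambda^{2\delta}(\xi v)^\delta .
\end{equation*}
As $(\xi v)^{\delta'}\le(\xi v)^\delta$, the claim holds once $(c')^{1-\delta}\Lambda^{2\delta}>2C$. Fix such a $\Lambda$.

Clearly $\Vert z_s\Vert\le C$. For $s<m$, inequalities \eqref{w1}, \eqref{w2} and $\eps_s\ge\omega$ give
\begin{equation*}
\Vert z_{s+1}-z_s\Vert\le C\eps_s\omega^{\delta-1/2}=C\eta_s,\qquad\langle M_s(z_s-z_{s+1}),z_s\rangle\ge c\,\eps_s=c\,\omega^\gamma\eta_s .
\end{equation*}
Hence, for a small enough constant $b\in(0,1)$, the vectors
\begin{equation*}
x_s=bz_s\quad(s\le m),\qquad g_s=\frac{M_s(x_s-x_{s+1})}{\eta_s}\quad(s<m)
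\end{equation*}
have norm less than $1$. Moreover, there is a constant $c_2\in(0,b^2/2]$ such that $h=c_2\omega^\gamma$ satisfies $\langle g_s,x_s\rangle\ge h$ for all $s<m$.

\emph{Step 2: the objective.}
Let $x^{(0)}$ denote the first component of $x\in\mathcal H$, and put $g_*=hx_m/\Vert x_m\Vert^2$. Define
\begin{equation*}
f(x)=\max\left\{0,\ \frac h{2b}\,x^{(0)},\ \langle g_*,x\rangle,\ \max_{s<m}\big(h+\langle g_s,x-x_s\rangle\big)\right\}.
\end{equation*}
Since $\Vert x_m\Vert\ge b\ge h$, all slopes have norm at most $1$. All pieces are nonpositive at $0$, so $x^*=0$ is a minimizer and $f(0)=0$.

For $s<m$, deleting the last component of $x_s$ leaves a vector that differs from $x_m$ and has the same norm. Hence $\langle g_*,x_s\rangle<h$. Together with \eqref{convexpos}, this shows that the only active piece at $x_s$ is the one with slope $g_s$, and the only active piece at $x_m$ is $\langle g_*,x\rangle$. Since the other pieces are nonpositive at $0$, the latter is also the only active piece at $\ell x_m$ for $0<\ell\le1$.

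Consequently, PSG on the unit ball, started at $x_1$, generates $x_1,\dots,x_m$. It then generates $x_s=\ell_sx_m$ for $m\le s\le t$, where by \eqref{tail},
\begin{equation*}
1\ge\ell_s=1-\frac h{\kappa\Vert x_m\Vert^2}\sum_{i=m}^{s-1}\eta_i\ge1-\frac{c_2}{b^2}\ge\frac12 .
\end{equation*}
Every $x\in{\rm conv}\{x_1,\dots,x_t\}$ therefore has $x^{(0)}\ge b/2$, and so $f(x)\ge h/4$. This is \eqref{low}.

\emph{Step 3: finite dimension.}
Set $\tau_0=-\infty$. For $1\le j<m$, let $\mathcal H_j$ consist of the vectors $(0,w,w',0)$ with $w,w'$ supported between $\tau_{j-1}$ and $\tau_j$. Let $\mathcal H_m$ be the orthogonal complement of their sum. On $\mathcal H_j$, the operator $D_s$ is multiplication by $\eta_s$ for $s<j$ and by $\eta_s/\kappa$ for $s\ge j$. Let $V_j$ be the span of the projections of $x_1,\dots,x_m$ onto $\mathcal H_j$. The space $V=V_1\oplus\cdots\oplus V_m$ has dimension at most $m^2$, is invariant under every $D_s$, and contains all the iterates and their gradients. Restricting the problem to $V$ leaves the run unchanged. In a union of orthonormal bases of the $V_j$, every $D_s$ is diagonal and of the stated form. \qed
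\end{proof}

\begin{remark}\label{r1}
Theorem \ref{main}(i) is the case $\eta_s=s^{-1/2}$. The lower bound is \eqref{low}. For the upper bound we may assume that $t$ is large, since $F_t\le1$. Let $N=\lceil t^{1/(2-2\gamma)}\rceil$ and $q=\lfloor t/(2N)\rfloor$, and note that $q$ grows like a positive power of $t$. Split the steps $t-qN,\dots,t-1$ into $q$ blocks of length $N$. A block starts at some $r\ge t/2$, and Theorem \ref{upper} applies to it with $\eta=\eta_r$ and with $\kappa(1+N/t)$ in place of $\kappa$. The corresponding exponent $\gamma'$ satisfies $0\le\gamma-\gamma'\le CN/t$. Thus $C_{\gamma'}\le C_\gamma$, $\gamma'\ge\gamma/2$ and $N^{1-2\gamma'}\le2N^{1-2\gamma}$, and \eqref{window} gives
\begin{equation*}
F_{r+N}\le(1-\gamma/2)F_r+Ct^{-\frac\gamma{2-2\gamma}}.
\end{equation*}
Iterating over the $q$ blocks yields $F_t\le Ct^{-\gamma/(2-2\gamma)}$. The bound for the average follows from Jensen's inequality.
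\end{remark}

\begin{remark}\label{r2}
The lower bound in Theorem \ref{main}(ii) is again \eqref{low}. For the upper bound, fix a power of two $q$ with $(1-\gamma)^q\le1/2$. If $T\ge q$ is a power of two, then $\eta_s=T^{\gamma-1}$ for $T\le s<2T$. Applying \eqref{window} to $q$ blocks of length $T/q$ gives $F_{2T}\le F_T/2+CT^{-\gamma}$. Since $2^{\gamma-1}<1$, the numbers $T^\gamma F_T$ are bounded by a constant. For $T<t<2T$, the first term of the minimum in \eqref{window} gives $F_t\le F_T+C_\gamma T^{-\gamma}$. Hence $F_t\le Ct^{-\gamma}$ for all $t$, and Jensen's inequality completes the proof of Theorem \ref{main}.
\end{remark}

\begin{remark}
Under \eqref{size} and \eqref{ass}, the worst-case error of the average with weights $\eta_s^{-k}$ from \cite{ZZX} has the order in Theorem \ref{main}(i) for every fixed $k\ge-1$. This follows from \eqref{low}, Remark \ref{r1} and Jensen's inequality, because $k/2-\gamma/(2-2\gamma)>-1$. The best iterate has this order as well. In contrast, for the scalar step-size \eqref{size} the last iterate is worse than the average by a factor $\log t$ \cite{HLR,SZ}.
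\end{remark}

\begin{remark}
Monotonicity cannot be dropped from \eqref{ass}, for a reason similar to the one in \cite{RKK}. Take $f(u,v)=\max\{0,\kappa u-v,\kappa v-u\}/\sqrt{1+\kappa^2}$ on the unit disk, let $\eta_s\le1$, and start at $(\eps,\eps)$ with a small $\eps>0$. At each step, use the slope of an active piece. Give the step-size $\eta_s/\kappa$ to the coordinate in which this slope is positive, and $\eta_s$ to the other. The iterates have the form $(\eps+w,\eps-w)$ with $|w|\le(1+\kappa^2)^{-1/2}$, so the projection is inactive and $f\ge(\kappa-1)\eps/\sqrt{1+\kappa^2}$ on their convex hull.
\end{remark}

\begin{remark}
The upper bounds allow $D_s$ to depend on the run in any way consistent with \eqref{ass}. The lower bound uses a prescribed schedule, and we do not claim that a particular adaptive rule generates it. The example depends on $t$, and by \eqref{trace} its dimension must grow with $t$ in the case \eqref{size}. The sharp joint dependence on $n$ and $t$ remains open.
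\end{remark}

\begin{thebibliography}{99}

\bibitem{BBR} Bonettini, S., Benfenati, A., Ruggiero, V.: Scaling techniques for $\epsilon$-subgradient methods. SIAM J. Optim. 26(3), 1741--1772 (2016)

\bibitem{Bubeck} Bubeck, S.: Convex optimization: algorithms and complexity. Found. Trends Mach. Learn. 8(3--4), 231--357 (2015)

\bibitem{CV} Combettes, P.L., V\~u, B.C.: Variable metric quasi-Fej\'er monotonicity. Nonlinear Anal. 78, 17--31 (2013)

\bibitem{DHS} Duchi, J., Hazan, E., Singer, Y.: Adaptive subgradient methods for online learning and stochastic optimization. J. Mach. Learn. Res. 12, 2121--2159 (2011)

\bibitem{HLR} Harvey, N.J.A., Liaw, C., Randhawa, S.: Tight analyses for subgradient descent I: lower bounds. Open J. Math. Optim. 5, article no. 4 (2024)

\bibitem{HKLM} Hazan, E., Koren, T., Livni, R., Mansour, Y.: Online learning with low rank experts. In: Conference on Learning Theory (2016)

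\bibitem{HS} Helson, H., Szeg\H o, G.: A problem in prediction theory. Ann. Mat. Pura Appl. 51, 107--138 (1960)

\bibitem{MVN} Mandelbrot, B.B., Van Ness, J.W.: Fractional Brownian motions, fractional noises and applications. SIAM Rev. 10(4), 422--437 (1968)

\bibitem{MS} McMahan, H.B., Streeter, M.: Adaptive bound optimization for online convex optimization. In: Conference on Learning Theory (2010)

\bibitem{Nesterov} Nesterov, Y.: Lectures on Convex Optimization. Springer (2018)

\bibitem{RKK} Reddi, S.J., Kale, S., Kumar, S.: On the convergence of Adam and beyond. In: International Conference on Learning Representations (2018)

\bibitem{SZ} Shamir, O., Zhang, T.: Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. In: International Conference on Machine Learning (2013)

\bibitem{THG} Taylor, A.B., Hendrickx, J.M., Glineur, F.: Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Math. Program. 161, 307--345 (2017)

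\bibitem{ZG} Zamani, M., Glineur, F.: Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134 (2023)

\bibitem{ZZX} Zhu, Z., Zhang, Y., Xia, Y.: Convergence rate of projected subgradient method with time-varying step-sizes. Optim. Lett. 19(5), 1027--1031 (2025)

\bibitem{ZZX2} Zhu, Z., Zhang, Y., Xia, Y.: Minimax strong duality and sharp convex-hull limits for the projected subgradient method. arXiv:2611.36204 (2026)

\end{thebibliography}

\end{document}
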